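\documentclass[11pt, a4paper]{article}
\usepackage[a4paper, margin=2.3cm]{geometry}
\usepackage{amsmath, amssymb, hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}

\title{Which Penalties Can Resetting Produce?\\ Rigidity of Ridge and an Exact Route to the Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least-squares gradient flow, reset to the origin at Poisson times, has the ridge estimator as its stationary mean. We determine how far this identity extends when any subset of coordinates may be reset and the decision may depend on the trajectory. On orthogonal designs, resetting coordinate $j$ at rate $r+\lambda/|w_j|$ gives an explicit stationary law whose mean is exactly the elastic net. This example has no extension to correlated designs. In dimension at least two, weighted ridge is the only convex penalty with a strict minimum at the origin that smooth memoryless rates of locally bounded flux realize on every design. For the lasso we prove a sharp lower bound that needs no smoothness: in worst-case relative error, no such rule does better than never resetting. One counter per coordinate removes the obstruction. We give a deterministic rule, using only full resets to zero, whose time average converges to the lasso on every design, at a rate whose leading constant no reset protocol can improve by a fifth. Finally, rules with memory realize a convex penalty if and only if zeroing a coordinate never increases it.
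\end{abstract}

\section{Introduction}

The choice of penalty determines what a regularized least-squares estimator can learn. Ridge regression~\cite{hoerl} shrinks each eigendirection of the design by a factor that does not depend on the response. The lasso~\cite{lasso} and the elastic net~\cite{enet} are nonlinear in the response and set coefficients to zero, so they can exploit sparsity. When a dynamical mechanism reproduces ridge exactly, it is therefore important to know whether it can reproduce these estimators too.

Several algorithms connect zeroing or averaging with the $\ell_1$ penalty. Truncated gradient~\cite{langford}, the cumulative-penalty method~\cite{tsuruoka} and regularized dual averaging~\cite{xiao} zero some coordinates, and they obtain the penalty by also shrinking the others. Firing rates of integrate-and-fire networks converge to lasso solutions under suitable assumptions~\cite{tang}. Time averages of diagonal linear networks follow the lasso path for small initialization, under a monotonicity condition~\cite{berthier}. Adaptive dropout corresponds, through iteratively reweighted least squares~\cite{irls}, to penalties that are concave in the squared weights~\cite{lejeune}.

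Stochastic resetting is a more restrictive intervention: the dynamics are untouched except for occasional returns to a reference state~\cite{evans}. Position-dependent rates are a standard way to shape the resulting steady state~\cite{optimal,keidar}. Rates inversely proportional to elapsed time give scale-free search~\cite{kusmierz}, and our first example is a spatial counterpart of that protocol.

Our starting point is the work of Jolakoski~\cite{jolakoski}. Building on a Laplace-transform identity~\cite{laplace}, it shows that Poisson resetting turns gradient flow into ridge at the level of the mean, and that no other renewal law does so. The resets there are isotropic and independent of the state, so every resulting estimator is a linear spectral filter, and anisotropic resetting is left open. That uniqueness result fixes the penalty and varies the clock. We let the penalty vary as well, allow anisotropic and state-dependent resets, and classify what can be obtained with and without memory.

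Section~\ref{sec:model} defines memoryless rules, and Section~\ref{sec:enet} constructs the elastic net. Section~\ref{sec:rigid} proves that only ridge survives on general designs. Section~\ref{sec:lower} gives the lower bound for the lasso, and Section~\ref{sec:memory} treats rules with memory. The longer calculations are in the appendices.

\section{Linear Models: State-Dependent Resetting and the Stationary Mean}
\label{sec:model}

Let $J(w)=\frac12\norm{Xw-y}^2$, $H=X^\top X$ and $b=X^\top y$. Except in Section~\ref{sec:budget}, we assume $H\succ0$ and write $w^\star=H^{-1}b$. A design is \emph{orthogonal} if $H$ is diagonal. A \emph{penalty} is a convex function $P:\R^d\to\R$. The minimizer $\hat w_P$ of $J+P$ is characterized by
\begin{equation}
b-H\hat w_P\in\partial P(\hat w_P).
\label{eq:kkt}
\end{equation}

Trajectories start at $0$ and follow $\dot w=b-Hw$ between resets. For a nonempty set $K\subseteq\{1,\dots,d\}$, let $w_K$ agree with $w$ on $K$ and vanish elsewhere. A reset of $K$ is the jump $w\mapsto w-w_K$. Resets do not increase $\norm{w}$, so the trajectory stays in the ball
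\[
\cB=\{w:\norm{w}\le\norm{b}/\mu_{\min}(H)\},
\]
where $\mu_{\min}$ denotes the smallest eigenvalue.

A \emph{memoryless rule} resets $K$ at a Borel rate $r_K(w)\ge0$. We require throughout that
\begin{equation}
\sum_K r_K(w)\norm{w_K}\le\kappa(w)
\label{eq:bounded}
\end{equation}
for a locally bounded function $\kappa$. Neither the rates nor $\kappa$ may depend on $(H,b)$. The \emph{flux}
\[
\psi(w)=\sum_K r_K(w)\,w_K
\]
is the mean amount erased per unit time, and it satisfies $w_j\psi_j(w)\ge0$. Condition~\eqref{eq:bounded} mirrors the local boundedness of the subgradients of a penalty. We call the rule \emph{smooth} if its rates are $C^1$ on $\Omega=\{w:w_j\neq0\text{ for all }j\}$.

Condition~\eqref{eq:bounded} permits rates of order $1/|w_j|$, which can pin a coordinate at zero. To cover this, we allow a Borel \emph{holding force} $s(w)$, possibly depending on the data, with $\norm{s(w)}\le\kappa(w)$ and $s_j(w)=0$ whenever $w_j\ne0$. The reset part of the generator is
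\[
\cJ\varphi(w)=\sum_K r_K(w)\bigl[\varphi(w-w_K)-\varphi(w)\bigr]-\ip{s(w)}{\nabla\varphi(w)}.
\]
A \emph{stationary state} is a probability measure $\pi$ on $\cB$ such that, for some holding force,
\begin{equation}
\int\bigl[\ip{\nabla\varphi}{b-Hw}+\cJ\varphi\bigr]\,d\pi=0
\qquad\text{for all }\varphi\in C^1(\R^d).
\label{eq:stat}
\end{equation}
For bounded rates, every invariant law of the process on $\cB$ satisfies \eqref{eq:stat} with $s=0$. Linear test functions show that the mean $m$ of $\pi$ obeys
\begin{equation}
b-Hm=\int(\psi+s)\,d\pi.
\label{eq:balance}
\end{equation}

A rule \emph{realizes} $P$ on a class of designs if, for every $H$ in the class and every $b$, some stationary state has mean $\hat w_P$. Asking for only one such state makes the impossibility results stronger.

For example, independent Poisson resets at rates $r_j$ define a Feller process on the compact set $\cB$, which therefore has an invariant law. By \eqref{eq:balance}, they realize the weighted ridge penalty $\frac12\sum_jr_jw_j^2$ on all designs. Comparing \eqref{eq:kkt} with \eqref{eq:balance} suggests taking $\psi=\nabla P$ in general. The difficulty is that the flux must then commute with the stationary average.

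\section{The Elastic Net as a Beta Average of Gradient Flow}
\label{sec:enet}

Fix $\lambda>0$ and $r\ge0$, and reset each nonzero coordinate independently at rate
\begin{equation}
r_{\{j\}}(w)=r+\frac{\lambda}{|w_j|}.
\label{eq:rule}
\end{equation}
On an orthogonal design the coordinates decouple, and products of stationary states are stationary. It suffices to take $d=1$, $H=\mu$ and, by symmetry, $b\ge0$.

If $b\le\lambda$, the point mass at $0$ is stationary with holding force $b$. If $b>\lambda$, put $\alpha=\lambda/b$ and consider the density
\[
p(w)\propto w^{-\alpha}(w^\star-w)^{\alpha+r/\mu-1},\qquad 0<w<w^\star.
\]
Its current $I(w)=\mu(w^\star-w)p(w)$ satisfies $-I'=(r+\lambda/w)p$. The product $(\varphi(w)-\varphi(0))I(w)$ vanishes at both endpoints, so integration by parts gives \eqref{eq:stat}. Hence
\begin{equation}
\frac{w}{w^\star}\sim\mathrm{Beta}\Bigl(1-\frac\lambda b,\ \frac\lambda b+\frac r\mu\Bigr).
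\label{eq:beta}
\end{equation}
The Beta moments give, for every $b\in\R$,
\begin{equation}
m=\operatorname{sign}(b)\,\frac{(|b|-\lambda)_+}{\mu+r},
\qquad
\operatorname{Var}(w)=\frac{\lambda|m|+rm^2}{2\mu+r}.
\label{eq:soft}
\end{equation}
Thus \emph{the rule \eqref{eq:rule} realizes the elastic net $\lambda\norm{w}_1+\frac r2\norm{w}^2$ on all orthogonal designs.} Letting $\lambda\downarrow0$ in \eqref{eq:soft} recovers the mean and reset variance of~\cite{jolakoski}.

These states are the limits of ordinary renewal processes. Let $b>0$ and use the bounded rate $r+\lambda/(w+\varepsilon)$. In equilibrium the current is proportional to the probability of reaching $w$ without a reset, which gives the density
\[
p_\varepsilon(w)\propto(w+\varepsilon)^{-\alpha_\varepsilon}(w^\star-w)^{\alpha_\varepsilon+r/\mu-1},
\qquad \alpha_\varepsilon=\frac{\lambda}{b+\mu\varepsilon}.
\]
For $b>\lambda$, dominated convergence gives \eqref{eq:beta} as $\varepsilon\downarrow0$. For $b\le\lambda$, the normalizing integral diverges by Fatou's lemma while its part away from $0$ stays bounded, so the law collapses to $0$. The soft threshold is therefore the point at which the trajectory becomes trapped at the origin.

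\section{Rigidity of Memoryless Resetting}
\label{sec:rigid}

The construction works because the trajectory stays in one orthant, where the flux is affine. We now show that this is forced, and that correlations rule it out unless the flux is globally linear.

The tool is a high-curvature limit. When $H$ is large, the trajectory rests near $x=w^\star$ and makes a brief excursion after each reset. Exactness of the mean forces the nonlinear part of the flux,
\[
D_x(w)=\psi(w)-\psi(x)-D\psi(x)(w-x),
\]
to average to zero over these excursions. Appendix~\ref{app:excursion} proves the following precise version.

\emph{If a smooth rule realizes $P$ on all orthogonal designs, then $P$ is differentiable on $\Omega$ with $\nabla P=\psi$. Moreover, for all $x\in\Omega$ and $u\in\{e_1,\dots,e_d\}$,}
\begin{equation}
\sum_K r_K(x)\int_0^1D_x\bigl(x-v\ip{x_K}{u}u\bigr)\,\frac{dv}{v}=0.
\label{eq:excursion}
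\end{equation}
\emph{If it realizes $P$ on all designs, then \eqref{eq:excursion} holds for every unit vector $u$.}

\subsection{Orthogonal designs: uniqueness of the elastic net}
\label{sec:orth}

Suppose a smooth rule realizes $P$ on all orthogonal designs. Fix an open orthant $O$, which after reflections we may take to be the positive one. Freeze all coordinates except $w_j=t>0$, and put $f(t)=\psi_j(w)=\partial_jP(w)$. This function is nonnegative, nondecreasing and $C^1$.

Take $u=e_j$ in \eqref{eq:excursion}. Only sets $K\ni j$ contribute, and their total rate is $f(t)/t$. Where $f(t)>0$, the $j$th component gives
\begin{equation}
f'(t)=\frac1t\int_0^1\frac{f(t)-f(t-vt)}{v}\,dv=\int_0^1f'(tz)\log\frac1{1-z}\,dz.
\label{eq:deny}
\end{equation}
Where $f(t)=0$, both $f$ and $f'$ vanish on $(0,t]$, so \eqref{eq:deny} holds there too. The kernel $\log\frac1{1-z}$ is a probability density on $(0,1)$. Hence $G(\tau)=f'(e^\tau)$ solves $G=G*\eta$, where $\eta$ has a positive density on $(0,\infty)$ and no other mass.

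We use Deny's theorem~\cite{deny}. If a probability measure $\eta$ on $\R$ is not supported on a proper closed subgroup, then every continuous nonnegative solution of $G=G*\eta$ is a mixture of the exponentials $e^{\gamma\tau}$, $\gamma\in\R$, for which $\int e^{-\gamma a}\eta(da)=1$. Here only $\gamma=0$ qualifies, so $f$ is affine.

Thus $P$ has degree at most two in each variable separately on $O$, and by Lagrange interpolation it is a polynomial there. Convexity also bounds its total degree. The polynomial $q=\partial_j^2P$ does not depend on $w_j$. For $k\ne j$, let $w_j\to\infty$ in $\partial_j^2P\,\partial_k^2P\ge(\partial_j\partial_kP)^2$ to get
\[
\tfrac12\,q\,\partial_k^2q\ge(\partial_kq)^2.
\]
If $q$ had degree $n\ge1$ in $w_k$ for some values of the other variables, the leading coefficients would give $n(n-1)/2\ge n^2$, which is false. So the diagonal of the Hessian is constant. The off-diagonal entries are then polynomials bounded on $O$, and they are constant too.

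We conclude that \emph{$P$ is a quadratic polynomial on each orthant.} For separable penalties this gives a complete answer. \emph{A penalty $\sum_jP_j(w_j)$ is realized by a smooth rule on all orthogonal designs if and only if}
\[
P_j(t)=P_j(0)+\lambda_j^\pm|t|+\tfrac12r_j^\pm t^2\quad\text{for }\pm t>0,
\qquad \lambda_j^\pm,\,r_j^\pm\ge0.
\]
The signs of the coefficients follow from $w_j\psi_j\ge0$. Sufficiency follows from Sections~\ref{sec:model} and~\ref{sec:enet}, since each coordinate stays on the side of zero selected by $b_j$.

\subsection{General designs: uniqueness of ridge}
\label{sec:general}

With correlated features, resetting one coordinate can push another across zero. This leaves a single family of penalties.

\emph{Let $d\ge2$, and let $P$ be a penalty with $P(w)>P(0)$ for all $w\ne0$. A smooth memoryless rule realizes $P$ on all designs only if}
\begin{equation}
P(w)=P(0)+\tfrac12\sum_jr_jw_j^2,\qquad r_j>0.
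\label{eq:onlyridge}
\end{equation}

To prove this, take open orthants $O^+$ and $O^-$ that differ only in the sign of $w_j$, with $w_j>0$ on $O^+$. By Section~\ref{sec:orth}, $P$ equals a quadratic polynomial $Q^\pm$ on $O^\pm$. The two agree on the common face, so $Q^--Q^+=w_j\ell(w)$ with $\ell$ affine. Suppose that $\ell\not\equiv0$.

There is a point $a$ in the relative interior of the face such that $\partial_j(w_j\ell)$ has a strict, constant sign on $O^-$ near $a$. Indeed, any such point with $\ell(a)\ne0$ will do. If there is none, then $\ell=cw_j$ with $c\neq0$, and $\partial_j(w_j\ell)=2cw_j$. For small $\delta>0$, apply \eqref{eq:excursion} with
\[
x=a+\delta^2e_j,\qquad u=\frac{e_j+\delta a}{\norm{e_j+\delta a}},
\qquad
\ip{x_K}{u}=\frac{\delta\norm{a_K}^2+\delta^2\mathbf 1\{j\in K\}}{\norm{e_j+\delta a}}.
\]
All the segments in \eqref{eq:excursion} lie within $O(\delta)$ of $a$, and each meets the face at most once. We have $D_x=0$ on $O^+$ and $D_x=\nabla(w_j\ell)$ on $O^-$. Hence no cancellation is possible in the $j$th component of \eqref{eq:excursion}.

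If $K\ne\{j\}$, then $a_K\ne0$. The segment for $K$ then lowers $w_j$ by an amount of order $\delta$, starting from $\delta^2$, so it enters $O^-$. It follows that $r_K(x)=0$ for every $K\neq\{j\}$. Therefore $\ip{\nabla Q^+(x)}{a}=\ip{\psi(x)}{a}=0$, and letting $\delta\downarrow0$ gives $\ip{\nabla Q^+(a)}{a}=0$. But convexity of $t\mapsto P(ta)$ gives $\ip{\nabla Q^+(a)}{a}\ge P(a)-P(0)>0$, a contradiction.

So $P$ is a single quadratic polynomial. Since $w_j\partial_jP\ge0$, the affine function $\partial_jP$ vanishes on $\{w_j=0\}$. This proves \eqref{eq:onlyridge}.

\section{Beyond Exact Matching: A Sharp Lower Bound for the Lasso}
\label{sec:lower}

Rigidity leaves open the possibility of a good approximation. Fix $\lambda>0$, let $\hat w$ minimize $J+\lambda\norm{\cdot}_1$, and measure the error of a stationary mean $m$ against the whole effect of the penalty.

\emph{Let $d\ge2$. For every memoryless rule, smooth or not, and every choice of a stationary state for each problem,}
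\begin{equation}
\sup_{H\succ0,\ b\ne0}\ \frac{\norm{X(m-\hat w)}}{\norm{X(w^\star-\hat w)}}\ \ge\ 1.
\label{eq:lower}
\end{equation}
\emph{The constant is sharp, since the rule that never resets has $m=w^\star$.}

One active feature and one correlated inactive feature suffice. Fix $\rho\in(0,1)$ and take
\begin{equation}
H=\mu H_0,\qquad H_0=I+\rho(e_1e_2^\top+e_2e_1^\top),\qquad w^\star=e_1.
\label{eq:hard}
\end{equation}
For $\mu>\lambda$, condition \eqref{eq:kkt} shows that $\hat w=(1-\lambda/\mu)e_1$, with $b-H\hat w=\lambda(e_1+\rho e_2)$. The denominator of \eqref{eq:lower} is $\lambda/\sqrt\mu$.

The lasso thus holds the second coordinate at zero against a force $\rho\lambda$. A reset trajectory meets that force only during the excursions that follow resets of the first coordinate. These last a time of order $1/\mu$, which is too short for a bounded flux to act. Appendix~\ref{app:force} makes this precise by proving that
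\begin{equation}
(b-Hm)_2\to0\qquad\text{as }\mu\to\infty.
\label{eq:force}
\end{equation}
Since $\norm{Xe_2}=\sqrt\mu$, the Cauchy--Schwarz inequality gives
\[
\sqrt\mu\,\norm{X(m-\hat w)}\ge|\ip{e_2}{H(m-\hat w)}|=|\rho\lambda-(b-Hm)_2|\to\rho\lambda.
\]
The supremum in \eqref{eq:lower} is therefore at least $\rho$, and we let $\rho\uparrow1$.

\section{Beyond Memoryless Rules: Exact Penalties from Time Averages}
\label{sec:memory}

A rule with memory may use the past trajectory and independent randomness. The counterpart of the stationary mean is the limit of the time average $\bar w_t=\frac1t\int_0^tw(\tau)\,d\tau$.

\subsection{The lasso from one counter per coordinate}
\label{sec:budget}

The lower bound suggests saving unused flux and spending it in bursts. Let $z_j$ be the signed sum of all values erased from coordinate $j$ so far. Choose inspection times $0=t_0<t_1<\cdots$ tending to infinity, and apply the \emph{budget rule}:
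\begin{equation}
\text{at time }t_k,\text{ reset coordinate }j\text{ if and only if }|z_j+w_j|\le\lambda t_k.
\label{eq:budget}
\end{equation}
The bookkeeping comes from the cumulative-penalty method~\cite{tsuruoka}, and the test is the one that dual averaging uses to select zeros~\cite{xiao}. Unlike those methods, \eqref{eq:budget} never shrinks a surviving coordinate. The penalty has to emerge from averaging.

Put $\delta_k=t_{k+1}-t_k$ and $\Delta=\sum_k\delta_k^2(1+t_k)$. For $t_k=\varepsilon k^{1/4}$, this sum is finite and tends to $0$ with $\varepsilon$.

\emph{Let $X$ be any design, of any rank, let $\hat w$ be any lasso solution, and let $\Delta<\infty$. Then for all $t>0$,}
\begin{equation}
\norm{X(\bar w_t-\hat w)}\le\frac{\norm{\hat w}}{\sqrt{2t}}+\frac{C(\Delta+\sqrt\Delta)}{t},
\label{eq:rate}
\end{equation}
\emph{where $C$ depends only on $X$ and $y$. The lasso objective at $\bar w_t$ is within $O(t^{-1}\log t)$ of its minimum, so $\bar w_t$ approaches the set of lasso solutions.}

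The proof rests on one inequality. Resets leave $\theta=w+z$ unchanged, so $\theta(t)=t(b-H\bar w_t)$. Consider the state just after an inspection at time $t$. Then $|z_j|\le\lambda t$, and $w_j\ne0$ only if $|\theta_j|>\lambda t$. In that case $w_j=\theta_j-z_j$ has the sign of $\theta_j$, and $|w_j|\ge|\theta_j|-\lambda t$. If $p$ is the projection of $\theta$ onto $[-\lambda t,\lambda t]^d$, it follows that
\[
\ip{p}{w}=\lambda t\norm{w}_1,\qquad \theta_j-p_j=c_jw_j\quad\text{with }c_j\in[0,1].
\]
Let $\hat\theta=b-H\hat w\in\lambda\,\partial\norm{\hat w}_1$, and define
\[
B(w)=\lambda\norm{w}_1-\ip{\hat\theta}{w}\ge0,\qquad Z(t)=tX(\bar w_t-\hat w).
\]
Then $X^\top Z=t\hat\theta-\theta$. Using $\ip{p}{\hat w}\le\lambda t\norm{\hat w}_1=t\ip{\hat\theta}{\hat w}$, we obtain
\begin{align}
\ip{X(w-\hat w)}{Z}
&=\ip{w-\hat w}{t\hat\theta-p}+\sum_jc_jw_j(\hat w_j-w_j)\notag\\
&\le-tB(w)+\tfrac14\norm{\hat w}^2.
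\label{eq:key}
\end{align}
The left side is the right derivative of $\frac12\norm{Z}^2$. Appendix~\ref{app:budget} sums \eqref{eq:key} and controls the motion between inspections.

The same appendix shows that discrete time introduces no bias. Run gradient descent with a fixed step $h\le1/\norm{H}$, and apply \eqref{eq:budget} after each step with $t_k=kh$. The average $\bar w$ of the post-reset iterates $w^0,\dots,w^{k-1}$ satisfies
\begin{equation}
\norm{X(\bar w-\hat w)}^2\le\frac{\norm{\hat w}^2}{2hk}+\frac{4\norm{y}^2}{k}.
\label{eq:discrete}
\end{equation}

The leading squared error in \eqref{eq:rate} is $0.5\,\norm{\hat w}^2/t$, and \emph{no reset protocol can guarantee $0.4\,\norm{\hat w}^2/t$}, even if it knows the data. To see this, take $d=1$, $b>0$ and $H=\mu=5/(4t)$. Resets only delay the flow, so $w(\tau)\le w^\star(1-e^{-\mu\tau})$ on every path. As $b\to\infty$ we have $\hat w/w^\star\to1$, and therefore
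\[
\liminf_{b\to\infty}\frac{t\,\norm{X(\bar w_t-\hat w)}^2}{\hat w^2}\ge\frac{(1-e^{-5/4})^2}{5/4}>0.4.
\]

\subsection{All attainable penalties}
\label{sec:all}

With memory, only one restriction remains. \emph{A penalty $P$ admits a rule with $\bar w_t\to\hat w_P$ almost surely, for every $H\succ0$ and every $b$, if and only if}
\begin{equation}
P(w-w_je_j)\le P(w)\qquad\text{for all }w\text{ and }j.
\label{eq:monotone}
\end{equation}
This includes every convex penalty that is even in each coordinate, such as the $\ell_p$ norms and the group lasso. It excludes total variation and every non-diagonal quadratic form.

For necessity, take $H=\mu I$ and $b=\mu x$ with $x_j=0$. Coordinate $j$ never leaves zero, so $(\hat w_P)_j=0$. The subgradient $\mu(x-\hat w_P)$ then has zero $j$th entry, which gives $P(\hat w_P+te_j)\ge P(\hat w_P)$ for all $t$. As $\mu\to\infty$ we have $\hat w_P\to x$, and \eqref{eq:monotone} follows.

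For sufficiency, we use Poisson resetting as the inner solver of a damped form of iteratively reweighted least squares~\cite{irls}, much as dropout is used in~\cite{lejeune}. Appendix~\ref{app:reweight} gives the rule and proves convergence without assuming concavity in the squared weights.

\section{Conclusion and discussion}

The reach of the reset--ridge identity depends on what the rule remembers. State-dependent rates extend it to the elastic net on orthogonal designs. On general designs, smooth memoryless rules give only weighted ridge, and no memoryless rule approximates the lasso uniformly better than least squares does. One counter per coordinate gives the lasso exactly, and general memory gives precisely the penalties in \eqref{eq:monotone}.

All of these results concern averages of noiseless quadratic dynamics. The impossibility results assume the flux bound \eqref{eq:bounded}, and the classification in Section~\ref{sec:rigid} also assumes smooth rates off the coordinate hyperplanes. We have not classified rules that depend on both the state and the time since the last reset, and we have not analysed the budget rule under stochastic gradients.

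\appendix
\section*{Appendix}

\section{Derivation of the Excursion Identity}
\label{app:excursion}

\subsection{Concentration at high curvature}

Fix any memoryless rule, a point $x\in\R^d$ and $H_0\succ0$. Let $\pi_\mu$ be a stationary state for $H=\mu H_0$ and $b=Hx$, with mean $m_\mu$ and holding force $s_\mu$. The ball $\cB$ does not depend on $\mu$. By \eqref{eq:bounded}, $|\cJ\varphi|\le C\sup\norm{\nabla\varphi}$ on $\cB$, uniformly in $\mu$.

For $f\in C^1(\R^d)$ with bounded gradient and $f(x)=0$, set
\[
\varphi_f(w)=\int_0^\infty f\bigl(x+e^{-tH_0}(w-x)\bigr)\,dt.
\]
This function is $C^1$. It satisfies $\norm{\nabla\varphi_f}\le\sup\norm{\nabla f}/\mu_{\min}(H_0)$ and $\ip{\nabla\varphi_f}{H_0(x-w)}=-f(w)$. Thus \eqref{eq:stat} becomes
\begin{equation}
\mu\int f\,d\pi_\mu=\int\cJ\varphi_f\,d\pi_\mu.
\label{eq:poisson}
\end{equation}
Taking $f(w)=(\norm{w-x}^2+\varepsilon^2)^{1/2}-\varepsilon$ and letting $\varepsilon\downarrow0$ gives
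\begin{equation}
\mu\int\norm{w-x}\,d\pi_\mu\le C.
\label{eq:conc}
\end{equation}
In particular, $\pi_\mu$ converges weakly to the point mass at $x$, and $\norm{m_\mu-x}\le C/\mu$.

\subsection{The first-order correction}

Now let the rule be smooth, let $x\in\Omega$, and suppose that $m_\mu=\hat w_P$ for all $\mu$. By \eqref{eq:kkt} and \eqref{eq:balance}, the vector $\int(\psi+s_\mu)\,d\pi_\mu$ lies in $\partial P(m_\mu)$. It tends to $\psi(x)$, so $\psi(x)\in\partial P(x)$. Taking $H_0=I$ shows this for every $x\in\Omega$. A convex function whose subdifferential has a continuous selection on an open set is differentiable there, so $\nabla P=\psi$ on $\Omega$.

Near $x$, the function $\cJ\varphi_f$ is continuous and independent of $\mu$. The right side of \eqref{eq:poisson} therefore tends to $\cJ\varphi_f(x)=\int f\,d\nu$, where $\nu$ is the excursion measure defined by
\[
\int f\,d\nu=\sum_Kr_K(x)\int_0^\infty f\bigl(x-e^{-tH_0}x_K\bigr)\,dt.
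\]
Hence $\mu\pi_\mu\to\nu$ vaguely on $\R^d\setminus\{x\}$. Each coordinate of each excursion is real analytic in $t$ and has a nonzero limit, so $\nu(\R^d\setminus\Omega)=0$.

The functions $D_x+s_\mu$ are uniformly bounded on $\cB$. On $\Omega$ they equal the continuous function $D_x$, which is $o(\norm{w-x})$ at $x$. By \eqref{eq:conc}, a small neighbourhood of $x$ contributes uniformly little to their integrals against $\mu\pi_\mu$. The portmanteau theorem applies to the rest, and gives
\[
\mu\int(D_x+s_\mu)\,d\pi_\mu\to\int D_x\,d\nu.
\]
On the other hand, $m_\mu\in\Omega$ for large $\mu$, so $\int(\psi+s_\mu)\,d\pi_\mu=\nabla P(m_\mu)=\psi(m_\mu)$. The left side thus equals $\mu D_x(m_\mu)$, which tends to $0$ because $\norm{m_\mu-x}\le C/\mu$. We have shown that
\begin{equation}
\sum_Kr_K(x)\int_0^\infty D_x\bigl(x-e^{-tH_0}x_K\bigr)\,dt=0.
\label{eq:general}
\end{equation}

Finally, take $H_0=uu^\top+L(I-uu^\top)$, which is diagonal when $u=e_j$, and let $L\to\infty$. For $t>0$, the argument of $D_x$ tends to $x-e^{-t}\ip{x_K}{u}u$, which lies in $\Omega$ for all but finitely many $t$. For $L\ge1$ the integrand is bounded by $Ce^{-t}$, since $\norm{D_x(w)}\le C\norm{w-x}$ on bounded sets. Dominated convergence and the substitution $v=e^{-t}$ turn \eqref{eq:general} into \eqref{eq:excursion}.

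\section{Vanishing Force on the Inactive Coordinate}
\label{app:force}

We prove \eqref{eq:force} for the problem \eqref{eq:hard}. Let $R=\norm{w-e_1}$ and $0<\varepsilon<1/6$. Constants are independent of $\mu$ and $\varepsilon$. On $\{R\le1/2\}$ we use three facts:
\begin{itemize}
\item resets with $1\in K$ have total rate $\psi_1/w_1\le C$;
\item resets with $1\notin K$ do not increase $R$;
\item $\ip{s_\mu}{w-e_1}=0$.
\end{itemize}

First take the test function $\varphi=\Phi(R)$, where $\Phi\in C^1$ has $\Phi(0)=\Phi'(0)=0$ and $0\le\Phi'\le1$, with $\Phi'=1$ on $[\delta,2\varepsilon]$ and $\Phi'=0$ on $[3\varepsilon,\infty)$. The three facts give $\cJ\varphi\le C\varepsilon$ on $\{R<3\varepsilon\}$. Elsewhere $\varphi$ is maximal, so $\cJ\varphi\le0$. The drift term in \eqref{eq:stat} is at most $-\mu(1-\rho)R\,\Phi'(R)$. Letting $\delta\downarrow0$, we obtain
\begin{equation}
\mu\int_{\{R\le2\varepsilon\}}R\,d\pi_\mu\le C\varepsilon.
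\label{eq:local}
\end{equation}

Next take $\varphi=w_2\,\chi(R/\varepsilon)$, where $\chi\in C^1$ equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Since $|w_2|\le R$, the gradient of $\varphi$ is bounded uniformly in $\varepsilon$. By \eqref{eq:local}, the integral of the drift term is at most $C\varepsilon$ in absolute value. Hence $|\int\cJ\varphi\,d\pi_\mu|\le C\varepsilon$.

On $\{R<\varepsilon\}$ we have $\nabla\varphi=e_2$. There a reset with $1\notin K$ changes $\varphi$ by exactly $-(w_K)_2$. A reset with $1\in K$ changes it by $-w_2$, which differs from $-(w_K)_2$ by at most $\varepsilon$. So
\[
|\cJ\varphi+(\psi+s_\mu)_2|\le C\varepsilon\qquad\text{on }\{R<\varepsilon\}.
\]
The same quantity is bounded on the rest of $\cB$, whose mass tends to $0$ by \eqref{eq:conc}. By \eqref{eq:balance}, $\limsup_{\mu\to\infty}|(b-Hm_\mu)_2|\le C\varepsilon$. Letting $\varepsilon\downarrow0$ proves \eqref{eq:force}.

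\section{Error Bounds for the Budget Rule}
\label{app:budget}

\subsection{Gradient flow}

Write $w^k$ for the state just after inspection $k$, and $Z_k=Z(t_k)$. Between resets,
\[
\frac{d}{dt}\norm{w}^2=2\ip{Xw}{y-Xw}\le\tfrac12\norm{y}^2,
\]
so $\norm{w(t)}^2\le t\norm{y}^2/2$. Also $\ip{X\hat w}{y-X\hat w}=\lambda\norm{\hat w}_1\ge0$, so $\norm{X\hat w}\le\norm{y}$. Hence $\norm{X(w^k-\hat w)}^2$ and $\norm{y-Xw^k}$ are both at most $C(1+t_k)$.

The residual norm does not increase along the flow, so $\norm{\dot w}\le C(1+t_k)$ on $(t_k,t_{k+1})$. For $0\le\delta\le\delta_k$, it follows that
\[
Z(t_k+\delta)=Z_k+\delta X(w^k-\hat w)+\xi,\qquad\norm{\xi}\le C\delta_k^2(1+t_k).
\]
By \eqref{eq:key},
\begin{equation}
\norm{Z_k+\delta X(w^k-\hat w)}^2\le\norm{Z_k}^2+\tfrac\delta2\norm{\hat w}^2-2\delta t_kB(w^k)+C\delta_k^2(1+t_k).
\label{eq:step}
\end{equation}
Drop the term in $B$, and use $((\sqrt a+e)^2+c)^{1/2}\le\sqrt{a+c}+e$ for $a,c,e\ge0$. Induction on $k$ gives
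\[
\norm{Z(t)}\le\bigl(\tfrac t2\norm{\hat w}^2+C\Delta\bigr)^{1/2}+C\Delta,
\]
which implies \eqref{eq:rate}.

Now allow constants to depend on the whole problem and on the schedule. Keep the term in $B$, use $\norm{v+\xi}^2\le\norm{v}^2+2\norm{\xi}\norm{v+\xi}$, and sum \eqref{eq:step}. This gives
\[
\sum_{k<n}\delta_kt_kB(w^k)\le C(1+t_n).
\]
Each dyadic range $2^i\le t_k<2^{i+1}$ with $i\ge0$ therefore contributes $O(1)$ to $\sum_k\delta_kB(w^k)$. Since $B$ is Lipschitz, replacing this sum by the integral along the trajectory costs at most $C\Delta$. So $\int_0^tB(w(\tau))\,d\tau=O(\log t)$, and convexity gives $B(\bar w_t)=O(t^{-1}\log t)$. The excess lasso objective at $\bar w_t$ equals $\frac12\norm{X(\bar w_t-\hat w)}^2+B(\bar w_t)$, which completes the proof.

\subsection{Gradient descent}

Let $w(t)=w^k$ on $[kh,(k+1)h)$. Then $\theta=t(b-H\bar w_t)$ at inspection times, so \eqref{eq:key} still holds. Now $Z_{k+1}=Z_k+hX(w^k-\hat w)$ exactly, and hence
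\[
\norm{Z_k}^2\le\tfrac12kh\norm{\hat w}^2+h^2\sum_{i<k}\norm{X(w^i-\hat w)}^2.
\]
For $h\norm{H}\le1$, expanding one step gives
\[
\norm{w^{i+1}}^2\le\norm{w^i}^2+h\bigl(\norm{y}^2-\norm{Xw^i}^2\bigr).
\]
Thus $\sum_{i<k}\norm{Xw^i}^2\le k\norm{y}^2$, and $\sum_{i<k}\norm{X(w^i-\hat w)}^2\le4k\norm{y}^2$. Dividing by $(kh)^2$ proves \eqref{eq:discrete}.

\section{Reweighted Poisson Resetting}
\label{app:reweight}

Assume \eqref{eq:monotone}, and let $P_\gamma(w)=\min_v\{P(v)+\norm{w-v}^2/(2\gamma)\}$ be the Moreau envelope. It is convex with a $1/\gamma$-Lipschitz gradient, and $\nabla P_\gamma(w)$ is a subgradient of $P$ at the minimizing $v$, which is a nonexpansive function of $w$~\cite{bauschke}. Zeroing coordinate $j$ in both $w$ and $v$ shows that $P_\gamma$ satisfies \eqref{eq:monotone}. So $\partial_jP_\gamma$ vanishes on $\{w_j=0\}$, and
\[
\nabla P_\gamma(w)=\Lambda_\gamma(w)\,w,\qquad
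\Lambda_\gamma(w)=\operatorname{diag}\bigl(\partial_jP_\gamma(w)/w_j\bigr),\qquad
0\preceq \Lambda_\gamma(w)\preceq\gamma^{-1}I,
\]
with the convention $0/0=0$.

The rule runs in epochs $k=1,2,\dots$ of length $k^4$. Put $\gamma_k=k^{-1/8}$, $\alpha_k=k^{-1/2}$ and $x^1=0$. During epoch $k$, reset the coordinates independently at the constant Poisson rates on the diagonal of $\Lambda_k=\Lambda_{\gamma_k}(x^k)$. Let $a^k$ be the time average over the epoch, and set
\[
x^{k+1}=x^k+\alpha_k(a^k-x^k).
\]
All these points lie in $\cB$. Constants below may depend on $H$, $b$ and $P$.

The increment of $w$ over epoch $k$ is bounded. It equals $k^4(b-(H+\Lambda_k)a^k)$ plus a compensated jump martingale with second moment at most $Ck^4/\gamma_k$. With $F_k=J+P_{\gamma_k}$, this gives
\begin{equation}
a^k-x^k=-(H+\Lambda_k)^{-1}\nabla F_k(x^k)+\xi^k,\qquad\E\norm{\xi^k}^2\le\frac{C}{\gamma_kk^4}.
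\label{eq:epoch}
\end{equation}
By the Borel--Cantelli lemma, almost surely $\norm{\xi^k}\le1/k$ for all large $k$.

The origin minimizes $P$, so the proximal map sends $\cB$ into itself. Hence $\nabla P_\gamma$ is bounded on $\cB$ uniformly in $\gamma$. Since $\partial_\gamma P_\gamma=-\frac12\norm{\nabla P_\gamma}^2$, on $\cB$ we have
\[
0\le F_{k+1}-F_k\le C/k,\qquad 0\le P-P_{\gamma_k}\le C\gamma_k.
\]
The minimizers of $F_k$ and of $J+P$ satisfy $\ip{w}{b-Hw}\ge0$, so they lie in $\cB$. By strong convexity, the minimizers of $F_k$ converge to $\hat w_P$.

Let $g_k=F_k(x^k)-\min F_k$. We have $(H+\Lambda_k)^{-1}\succeq c\gamma_kI$ and $\norm{\nabla F_k(x^k)}^2\ge2\mu_{\min}(H)g_k$, and $\nabla F_k$ is $C/\gamma_k$-Lipschitz. A second-order expansion using \eqref{eq:epoch} gives, for large $k$,
\[
g_{k+1}\le(1-c\alpha_k\gamma_k)g_k+\frac{C\alpha_k^2}{\gamma_k}+\frac Ck
\le\bigl(1-ck^{-5/8}\bigr)g_k+Ck^{-7/8}.
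\]
Induction yields $g_k=O(k^{-1/4})$. Therefore $x^k\to\hat w_P$, and $\norm{\nabla F_k(x^k)}^2\le Cg_k/\gamma_k\to0$. By \eqref{eq:epoch}, $a^k\to\hat w_P$. Each epoch is a vanishing fraction of the elapsed time and the trajectory is bounded, so $\bar w_t\to\hat w_P$ almost surely.

\end{document}
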